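# A short proof of finite termination for a cutting plane procedure with certainty equivalent constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vinel and Krokhmal (2017) showed that their cutting plane procedure for certainty equivalent constraints reaches any relative tolerance in finitely many steps, provided that the feasible region of the master problem is bounded and the generating function is asymptotic to a multiple of a power at the origin. Their proof uses five lemmas and an earlier convergence theorem for $p$-order cones. We give a direct proof, which extracts one convergent subsequence and passes to the limit in the stopping test. For convex constraints, we also show that the asymptotic hypothesis can be dropped if the exponent in the cuts is chosen suitably. Brief proofs of the validity criteria for their lifted and disjunctive cuts are included.

**Keywords:** Cutting plane methods; finite termination; quasi-arithmetic mean; mixed-integer nonlinear programming; valid inequalities

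## 1 Introduction: Problem Formulation and Proof Approach

This note concerns optimization problems, possibly with integer variables, that are linear except for a constraint

$$w_0\ \ge\ v^{-1}\Big(\sum_{j=1}^m p_j\,v(w_j)\Big),\qquad \mathbf w\in\mathbb R^{m+1}_+ .\tag{1}$$

The weights $p_j$ are positive. Vinel and Krokhmal (2017), cited below as VK, impose three conditions on $v:\mathbb R\to\mathbb R$:

(i) $v$ vanishes on $(-\infty,0]$;

(ii) $v$ is strictly increasing and convex on $[0,\infty)$;

(iii) the set defined by (1) is convex.

By (i) and (ii), $v$ is continuous and restricts to a homeomorphism of $[0,\infty)$. The right-hand side of (1) is a weighted quasi-arithmetic mean (Hardy et al., 1952), known in risk-averse optimization as a certainty equivalent. To define their cuts near the origin, VK also assume that

$$v(t)=\alpha t^p+o(t^p)\quad\text{as } t\downarrow0,\qquad \alpha>0,\tag{2}$$

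where convexity forces $p\ge1$.

The branch-and-bound method of VK solves its continuous relaxations by cutting planes. It rests on their Proposition 3.4, which says that under (2) this procedure terminates whenever the feasible region is bounded. We regard this as the main theorem of their paper. The one statement that VK label a theorem, Theorem 4.1, carries over a lifting result of Atamtürk and Narayanan (2011), to whom they refer for the proof.

Section 2 reviews the existing argument, defines the procedure and proves termination. Section 3 briefly treats the valid inequalities of VK, including their Theorem 4.1. Two supplementary proofs that follow known lines are placed in the appendix.

Our contribution is the proof of Theorem 2.1, which establishes Proposition 3.4 of VK for the same cuts and the same stopping test. It uses only the Bolzano–Weierstrass theorem and elementary properties of $v$. Nothing that comes after it in this note is needed for it.

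## 2 Cutting Planes based on Outer Polyhedral Approximations

### 2.1 Existing Methods and the Proof due to Vinel and Krokhmal (2017)

The classical analysis of cutting plane methods is due to Cheney and Goldstein (1959) and Kelley (1960); see Serrano et al. (2019) for a recent account. Its main idea is that each term of a convergent subsequence of iterates satisfies the cuts generated at the earlier terms. This gives termination under an absolute tolerance. The test used by VK is relative, so the permitted error vanishes at the origin, and tangent cuts alone need not terminate (Example 2.2).

VK therefore add cuts from a $p$-order cone near the origin. Their proof combines:

- an expansion of $v^{-1}$ (Lemma 3.3);
- termination under an absolute tolerance (Lemma A.1);
- three comparisons between different notions of approximate feasibility (Lemmas A.2–A.4);
- a termination theorem for $p$-order cones from Vinel and Krokhmal (2014).

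We know of no other proof of their result.

We keep the classical subsequence idea, and we keep the distinction made by VK between iterates that approach the origin and iterates that do not. The simplification is to write the conic cut in terms of a normalized point and to take limits in the stopping test itself. No second notion of approximate feasibility then arises, and the conic theorem is replaced by the identity $\sum_i\beta_iu_i^{p-1}u_i=1$ for a normalized vector $u$.

### 2.2 Lifted Approximation Procedure

Using the tower of variables of Ben-Tal and Nemirovski (2001), VK replace (1) by constraints on the $m-1$ triples $(w_{m+j},w_{2j-1},w_{2j})$. We write a typical triple as $(z,y)=(z,y_1,y_2)\in\mathbb R^3_+$. Its constraint is

$$z\ge f(y):=v^{-1}\big(\beta_1v(y_1)+\beta_2v(y_2)\big),$$

where the weights $\beta_1,\beta_2>0$ depend on the triple and sum to one. Given $\varepsilon>0$, call the triple *rejected* if

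$$(1+\varepsilon)\,v(z)<\beta_1v(y_1)+\beta_2v(y_2).\tag{3}$$

A rejected triple has $y\ne0$.

Two cuts are associated with a point $y^*\ne0$. The *tangent cut* is

$$z\ \ge\ f(y^*)+\gamma(y^*)^\top(y-y^*),\qquad \gamma_i(y^*)=\frac{\partial f}{\partial y_i}(y^*)=\frac{\beta_i\,v'(y_i^*)}{v'(f(y^*))},\tag{4}$$

with derivatives taken from the right. For the second cut, put $N(y)=(\beta_1y_1^p+\beta_2y_2^p)^{1/p}$ and $u^*=y^*/N(y^*)$. The *conic cut* is

$$z\ \ge\ \beta_1(u_1^*)^{p-1}y_1+\beta_2(u_2^*)^{p-1}y_2,\tag{5}$$

with $0^0=1$. VK write it as

$$z\ge\frac{\beta_1^{1/p}y_1\cos^{p-1}\theta+\beta_2^{1/p}y_2\sin^{p-1}\theta}{(\cos^p\theta+\sin^p\theta)^{1-1/p}},$$

where $\theta$ is the polar angle of $(\beta_1^{1/p}y_1^*,\beta_2^{1/p}y_2^*)$. The two forms agree, because $(\cos\theta,\sin\theta)$ scaled to unit $p$-norm is $(\beta_1^{1/p}u_1^*,\beta_2^{1/p}u_2^*)$.

The master problem is the linear program formed by the linear constraints, including nonnegativity of the triples, and the cuts available so far. Fix $\Theta>0$. One iteration consists of two steps.

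1. Solve the master problem. Stop if it is infeasible or if no triple of its solution is rejected.
2. For every rejected triple $(z^*,y^*)$, add (4). If $\|y^*\|_2\le\Theta$, add (5) as well. Cuts are never removed.

### 2.3 Finite Termination

We use (2) only in the form

$$\frac{v(r_ks_k)}{v(r_k)}\to s^p\qquad\text{whenever } 0<r_k\to0\ \text{ and }\ 0\le s_k\to s<\infty,\tag{6}$$

which follows on dividing numerator and denominator by $\alpha r_k^p$.

**Theorem 2.1** (VK, Proposition 3.4). *Let $v$ satisfy (i), (ii) and (2), and let the feasible region of the master problem be bounded. Then, for every $\varepsilon>0$ and $\Theta>0$, the procedure stops after finitely many iterations.*

*Proof.* Otherwise some triple is rejected infinitely often. Let $(z_k,y_k)$ be its successive rejected values, and write $y_k=r_ku_k$ with $r_k>0$ and $N(u_k)=1$. Both factors are bounded, so after passing to a subsequence we have $r_k\to r$ and $u_k\to u$, with $N(u)=1$. Each $(z_k,y_k)$ satisfies (3) and the cuts generated at $y_{k-1}$.

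Suppose $r>0$, so that $y_k\to y:=ru$ and $f(y)>0$. The slopes $\gamma(y_k)$ are bounded, since $v'$ is finite and nondecreasing, and is positive on $(0,\infty)$. The tangent cut gives

$$z_k\ \ge\ f(y_{k-1})+\gamma(y_{k-1})^\top(y_k-y_{k-1})\ \longrightarrow\ f(y).$$

Insert this lower bound in (3) and let $k\to\infty$. The result is $(1+\varepsilon)v(f(y))\le v(f(y))$, which is false.

Suppose $r=0$. For large $k$ we have $\|y_{k-1}\|_2\le\Theta$, so the conic cut gives

$$z_k\ge r_ks_k,\qquad s_k:=\sum_i\beta_i\,u_{k-1,i}^{\,p-1}\,u_{k,i}\ \longrightarrow\ N(u)^p=1 .$$

Insert this lower bound in (3) and divide by $v(r_k)$:

$$(1+\varepsilon)\,\frac{v(r_ks_k)}{v(r_k)}\ <\ \sum_i\beta_i\,\frac{v(r_ku_{k,i})}{v(r_k)} .$$

By (6), the limit is $1+\varepsilon\le N(u)^p=1$, which is again false. ∎

As in the proof of VK, boundedness serves only to keep the iterates in a bounded set. The argument does not use optimality of the iterates or the fact that $y$ has two coordinates. It therefore also covers mixed-integer master problems, and the unlifted constraint (1) with the $m$-term versions of (3)–(5). Like Proposition 3.4 of VK, the theorem states no bound on the number of iterations.

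Convexity of the constraint is needed only to make the cuts valid. If $f$ is convex, then (4) is valid as a tangent inequality. Moreover, $f(ry)\le rf(y)$ for $0<r\le1$, that is,

$$\beta_1v(ry_1)+\beta_2v(ry_2)\ \le\ v\big(rf(y)\big).\tag{7}$$

Dividing by $v(r)$ and letting $r\downarrow0$ gives $N(y)\le f(y)$. By Hölder's inequality the right-hand side of (5) is at most $N(y)$, so (5) is valid too.

The conic cuts, and with them the second case of the proof, cannot be omitted.

**Example 2.2.** Let $v(t)=e^t-1$ for $t\ge0$ and $\beta_1=\beta_2=\frac12$. Maximize $y_1$ subject to $z=y_2=0$ and $0\le y_1\le1$, using tangent cuts only. The function $h(t)=f(t,0)=\ln\frac{e^t+1}{2}$ is increasing and strictly convex, with $h(0)=0$. An iterate $y_1=t>0$ is rejected because $z=0$. The next iterate is $t-h(t)/h'(t)\in(0,t)$, so the procedure never stops.

On the other hand, hypothesis (2) is unnecessary for convex constraints.

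**Proposition 2.3.** *Let $v$ satisfy (i) and (ii), and let $f$ be convex on $\mathbb R^2_+$ for some positive weights summing to one. Then (6) holds for some $p\ge1$. If this $p$ is used in (5), Theorem 2.1 holds without (2).*

The proof is in the appendix.

## 3 Valid Inequalities

This section is independent of Section 2. Its ideas belong to Atamtürk and Narayanan (2011) and to VK, and we only put the verifications in compact form.

### 3.1 Lifted Nonlinear Cuts

Let $V$ be any set and $U$ a closed convex set; in VK both have the form (1). Let $X^0,X^1,\dots$ be mixed-integer sets containing $0$. For matrices $A^\ell,F^\ell$ and vectors $b,g$ of matching dimensions, define

$$T^i(b)=\Big\{(x^0,\dots,x^i)\in X^0\times\dots\times X^i:\ b-\sum_{\ell=0}^i A^\ell x^\ell\in V\Big\},$$

$$\Phi_i(q)=\Big\{d:\ g-\sum_{\ell=0}^i F^\ell x^\ell-d\in U\ \text{ for all }(x^0,\dots,x^i)\in T^i(b-q)\Big\}.$$

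Say that *level $i$ is valid* if $g-\sum_{\ell=0}^iF^\ell x^\ell\in U$ throughout $T^i(b)$.

**Theorem 3.1** (VK, Theorem 4.1). *Suppose level $i$ is valid. Then:*

1. *$\Phi_i(q)$ is closed and convex.*
2. *$0\in\Phi_i(0)$.*
3. *$\Phi_{i+1}(q)\subseteq\Phi_i(q)$.*
4. *Level $i+1$ is valid if and only if $F^{i+1}x\in\Phi_i(A^{i+1}x)$ for all $x\in X^{i+1}$.*
5. *Let $\Omega(q)\subseteq\Phi_0(q)$ and $\Omega(q)+\Omega(q')\subseteq\Omega(q+q')$ for all $q,q'$. If $F^\ell x\in\Omega(A^\ell x)$ for all $1\le\ell\le i+1$ and $x\in X^\ell$, then level $i+1$ is valid.*

The proof is in the appendix.

### 3.2 Linear Disjunctive Cuts

Let $F:\mathbb R^n\to\mathbb R$ be convex, fix a coordinate $k$, and let $\pi_0<\pi_1$. System (17) of VK asks for an affine function $L$ and points $x^0,x^1$ such that, for $\ell=0,1$,

$$x^\ell_k=\pi_\ell,\qquad L(x^\ell)=F(x^\ell),\qquad L\le F\ \text{ on the hyperplane } x_k=\pi_\ell.\tag{8}$$

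Applying their segment argument to $F-L$ removes the need for their Lemmas 4.3 and 4.4.

**Proposition 3.2** (VK, Proposition 4.5). *If (8) holds, then $L(x)\le F(x)$ whenever $x_k\notin(\pi_0,\pi_1)$.*

*Proof.* The function $D=F-L$ is convex. If $x_k\le\pi_0$, choose $\lambda\in(0,1]$ so that $\lambda x+(1-\lambda)x^1$ has $k$th coordinate $\pi_0$. Since $D(x^1)=0$, we get $0\le D(\lambda x+(1-\lambda)x^1)\le\lambda D(x)$. The case $x_k\ge\pi_1$ is symmetric. ∎

Solvability of (8) is a real hypothesis. Proposition 4.6 of VK asserts that, under a full-rank condition, every $x^0$ has a partner $x^1$, but this fails for $F(x)=\sqrt{x_1^2+x_2^2}$ with $k=1$, $\pi_0=0$ and $\pi_1=1$. Their matrix $\tilde A=(0,1)^\top$ has full rank. Yet the slice $|x_2|$ has slope $1$ at $x_2=1$, a slope that the slice $\sqrt{1+x_2^2}$ never attains.

## 4 Conclusions

On a bounded region, finite termination of the Vinel–Krokhmal procedure follows by taking limits in its stopping test along a single subsequence. The tangent cuts exclude a nonzero limit point. The conic cuts exclude the origin once the test is divided by $v(r_k)$. The only property of $v$ at the origin that matters is (6), which convexity of the constraint already guarantees.

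## A Proofs of the supplementary results

The first proof combines the classical comparison of quasi-arithmetic means (Hardy et al., 1952) with Karamata's argument for regular variation (Bingham et al., 1987). Páles and Pasteczka (2018) study closely related scaling limits of means.

*Proof of Proposition 2.3.* Fix $s\in(0,1]$ and let $\varphi(a)=v(s\,v^{-1}(a))$ for $a\ge0$. Inequality (7), whose derivation did not use (2), says that

$$\beta_1\varphi(a_1)+\beta_2\varphi(a_2)\le\varphi(\beta_1a_1+\beta_2a_2).$$

Consider the set of weights $\lambda\in[0,1]$ for which $\varphi$ satisfies the concavity inequality at all pairs of points. It is closed, contains $0$ and $1$, and is stable under $(\lambda,\mu)\mapsto\beta_1\lambda+\beta_2\mu$. It is therefore all of $[0,1]$, so $\varphi$ is concave.

Since $\varphi(0)=0$, the ratio $\varphi(a)/a$ is nonincreasing. Thus $v(rs)/v(r)$ is nonincreasing in $r$. It lies in $(0,s]$ by (i) and (ii), so it has a limit $\psi(s)\in(0,s]$ as $r\downarrow0$. For $s>1$ the limit then exists as well and equals $1/\psi(1/s)$.

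The function $\psi$ is positive and nondecreasing on $(0,\infty)$, and $\psi(st)=\psi(s)\psi(t)$. Hence $\psi(s)=s^p$, and $\psi(\frac12)\le\frac12$ gives $p\ge1$. This proves (6) for constant sequences $s_k=s$, the case $s=0$ being trivial. In general, $s_k$ eventually lies between $\max\{s-\delta,0\}$ and $s+\delta$ for any $\delta>0$. Monotonicity of $v$ then gives (6) on letting $\delta\downarrow0$.

The last assertion holds because the proof of Theorem 2.1 uses (2) only through (6). ∎

*Proof of Theorem 3.1.* The set $\Phi_i(q)$ is an intersection of translates of $-U$, which proves item 1. Item 2 restates the validity of level $i$. Fixing the last block of variables in the definition of $\Phi_{i+1}$ shows that

$$d\in\Phi_{i+1}(q)\iff d+F^{i+1}x\in\Phi_i(q+A^{i+1}x)\ \text{ for all }x\in X^{i+1}.$$

Taking $x=0$ gives item 3, and taking $d=0$, $q=0$ gives item 4.

For item 5, let $(x^0,\dots,x^{i+1})\in T^{i+1}(b)$, and put $q=\sum_{\ell\ge1}A^\ell x^\ell$ and $d=\sum_{\ell\ge1}F^\ell x^\ell$. Then $d\in\Omega(q)\subseteq\Phi_0(q)$ and $x^0\in T^0(b-q)$. Hence $g-F^0x^0-d\in U$, as required. ∎
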